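\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robust Fixed-Time Economic Dispatch on Directed Graphs: The Exact Broadcast Cost of Relative, Balance-Preserving Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a connected undirected network, $N$ generators that exchange only their incremental costs can reach the optimal dispatch in fixed time despite bounded disturbances. We determine how far this extends to one-way links. We consider quadratic costs without generation limits, and time-invariant continuous-time protocols that conserve total power, use incremental costs only through local differences, and broadcast state variables. On every strongly connected digraph, the least number of scalars that must be broadcast besides the incremental costs equals the minimum weight $\kappa$ of a common spanning tree of two auxiliary graphs. With $\kappa$ extra scalars and gains designed offline, the optimum is reached within any prescribed time. With fewer, even uniform asymptotic convergence fails under arbitrarily small disturbances, whatever discontinuous laws and bounded finite-dimensional memory are used. The number $\kappa$ is computable in polynomial time and is at most $N-1$. It equals $N-1$ on the directed ring and is zero on some digraphs without a single two-way link.
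\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{conomic} dispatch (ED) divides a given demand among generators at least total cost. At the optimum all incremental costs agree, so a distributed algorithm must reach consensus on them while conserving total power. Baranwal, Garg, Panagou and Hero \cite{BGPH} achieve this in \emph{fixed time} \cite{Pol}, that is, within a time that does not depend on the initial state. Their algorithm rejects bounded additive disturbances exactly, and each generator broadcasts a single scalar. It assumes that every link is two-way. Conservation rests on this assumption, because the signum terms at the two ends of a link must cancel. On a directed triangle with distinct incremental costs, the signum terms add up to $\pm1$.

Several of these properties are available on digraphs. On weight-balanced digraphs, Laplacian dynamics conserve power and converge asymptotically \cite{CC}, and modeled disturbances can be removed by an internal model \cite{LDN}. Finite- and fixed-time consensus is possible on digraphs if the sum need not be conserved \cite{WX,GG}. An event-triggered fixed-time ED algorithm that maintains the balance on digraphs is reported in \cite{LLWC}. Exact rejection of arbitrary bounded disturbances is closely tied to exact average tracking. The sliding-mode solutions of that problem in \cite{CCR,EDCHO} assume undirected graphs, while the digraph algorithm of \cite{SCR} guarantees a bounded error for persistently varying inputs. To our knowledge, no earlier work identifies the digraphs on which one scalar per generator suffices, or bounds from below what is needed on the others.

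We answer both questions for a class of protocols that contains the update laws of \cite{BGPH}. The protocols are time-invariant, conserve total power, use incremental costs only through local differences, and broadcast state variables. Costs are quadratic and generation limits are not imposed. The \emph{overhead} is the total number of scalars broadcast besides the $N$ incremental costs. The contributions are:\\
{\bf Fixed-time convergence on digraphs}: For every strongly connected digraph $\G$, we construct a robust fixed-time protocol whose overhead is a combinatorial invariant $\kappa(\G)\le N-1$. Its gains are computed offline from the graph and the costs.\\
{\bf Matching lower bound}: No protocol in the class with smaller overhead converges uniformly under small disturbances while keeping its auxiliary states bounded. This holds for all measurable, locally bounded update laws and any finite number of private states.\\
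{\bf Explicit values}: The directed ring needs $N-1$ extra scalars although it is weight-balanced. A ring with only two one-way links can need $N/2$. Some digraphs with no two-way link need none.\\
{\bf Time-varying topology}: The construction extends to switching digraphs if the active digraph is known to the generators and one sufficiently long interval has no switch.

The tools are classical. The gain design is a form of Utkin's hierarchy of controls \cite{Utk}, under the condition on minors of Fisher and Fuller \cite{FF}. The lower bound uses the degree argument behind the stabilizability obstructions of \cite{KZ,Bro,Ryan}. The relation between determinants and common spanning trees comes from network theory \cite{May,Mur}. The new steps are a rigidity property of conservative flows on digraphs (Lemma~\ref{lem:flow}), the invariant $\kappa$, and a protocol that attains it.

\section{Preliminaries}

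\subsection{Notation}
$\G=(\mathcal V,\mathcal E)$ is a digraph without loops on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. An arc $j\to i$ means that $i$ receives the broadcast of $j$, and $\mathcal N_i$ is the set of such $j$. We say that $i$ \emph{hears} $j$ if $j\in\mathcal N_i\cup\{i\}$. The unit vectors of $\R^N$ are $\delta_1,\dots,\delta_N$, and $\one$ is their sum. We fix $0<\mu_1<1<\mu_2$ and use the nonlinearity of \cite{BGPH},
\[
\phi(x)=\sgn(x)\big(1+|x|^{\mu_1}+|x|^{\mu_2}\big).
\]
We set $\Phi(x)=\{\phi(x)\}$ for $x\ne0$ and $\Phi(0)=[-1,1]$.

\subsection{Discontinuous systems and fixed-time stability (FxTS)}
Let $F:\R^n\to\R^n$ be measurable and locally bounded, and let $\mathbb B$ be the closed unit ball. The Filippov map
\[
K[F](z)=\bigcap_{\eps>0}\ \bigcap_{Z\text{ null}}\overline{\operatorname{co}}\,F\big((z+\eps\mathbb B)\setminus Z\big)
\]
is upper semicontinuous, has nonempty compact convex values, and contains $F(z)$ for almost every $z$ \cite{Fil}. A solution of $\dot z=F(z)+w(t)$ is an absolutely continuous function with $\dot z-w\in K[F](z)$ almost everywhere. The next lemma is \cite[\S8, Thm.~1]{Fil}, applied on a compact set of initial states.

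\begin{Lemma}[\cite{Fil}]\label{lem:fil}
Let $\mathcal F$ be upper semicontinuous on $\R^n$ with nonempty compact convex values. Suppose that all solutions of $\dot z\in\mathcal F(z)$ starting in a compact set $\mathcal B$ extend to $[0,T]$. Then, for each $\eta>0$ and all small $\eps>0$, every solution of $\dot z\in\operatorname{co}\mathcal F(z+\eps\mathbb B)$ starting in $\mathcal B$ extends to $[0,T]$ and stays within $\eta$ of one of the former solutions.
\end{Lemma}

\begin{Lemma}\label{lem:hier}
Let all leading principal minors of $M\in\R^{m\times m}$ be nonzero, and let $\bar w,T>0$. There are constants $r_l>0$, $p_l\in\R$ and a norm $V$ on $\R^m$ such that, along every solution of
\[
\dot\sigma=Mu+w,\quad u_l\in-p_l\Phi(\sigma_l/r_l),\quad\|w\|_\infty\le\bar w,
\]
$V(\sigma)$ is nonincreasing and $\sigma(t)=0$ for $t\ge T$.
\end{Lemma}
\begin{proof}
Factor $M=LU$, with $L$ unit lower triangular and $U$ upper triangular and invertible. Put $\zeta=L^{-1}\sigma$, so that $\dot\zeta=Uu+L^{-1}w$. Choose positive $r_1,\dots,r_m$ in turn with $r_l\ge2\sum_{j<l}|L_{lj}|r_j$, and let $V=\max_l|\zeta_l|/r_l$. With $\nu=2\mu_2/((\mu_2-1)T)$, define $p_m,\dots,p_1$ in turn by
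\[
U_{ll}p_l=3^{\mu_2}\sum_{j>l}|U_{lj}p_j|+\|L^{-1}\|_\infty\bar w+\nu r_l .
\]
Suppose $V>0$. For every $j$ we have $|\sigma_j-\zeta_j|\le r_jV/2$, and hence
\[
|u_j|\le|p_j|\phi(3V/2)\le3^{\mu_2}|p_j|\phi(V/2).
\]
If $l$ attains the maximum in $V$, then $\sigma_l$ has the sign of $\zeta_l$ and $|\sigma_l|/r_l\ge V/2$. Since $\phi(V/2)\ge1$, the choice of $p_l$ gives $\sgn(\zeta_l)\dot\zeta_l\le-\nu r_l\phi(V/2)$. Thus $\dot V\le-\nu\phi(V/2)$ at almost every time with $V>0$. So $V$ is nonincreasing, and it reaches zero within time
\[
\frac2\nu\int_0^\infty\frac{dx}{\phi(x)}\le\frac2\nu\Big(1+\frac1{\mu_2-1}\Big)=T.\qedhere
\]
\end{proof}

\subsection{Channels and common spanning trees}
\begin{Assumption}
The digraph $\G$ is strongly connected.
\end{Assumption}
Two generators can trade power without changing the total if both know the amount. A \emph{channel} is a way for both to learn one difference of incremental costs. It has a \emph{sensing pair} and an \emph{actuation pair}, which are two-element subsets of $\mathcal V$ that may overlap or coincide, and it has a weight.
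\begin{itemize}
\item If $i$ and $j$ both hear both $a$ and $b$, where $i\ne j$ and $a\ne b$, there is a \emph{direct channel} with sensing pair $\{a,b\}$, actuation pair $\{i,j\}$ and weight $0$.
\item A walk $v_0\to v_1\to\dots\to v_\ell\to v_{\ell+1}$ with $\ell\ge1$ is a \emph{relayed channel} with sensing pair $\{v_0,v_1\}$, actuation pair $\{v_\ell,v_{\ell+1}\}$ and weight $\ell$.
\end{itemize}

\begin{Definition}
A \emph{common tree} is a set of $N-1$ channels whose sensing pairs form a spanning tree on $\mathcal V$ and whose actuation pairs also form a spanning tree on $\mathcal V$. The least total weight of a common tree is $\kappa(\G)$.
\end{Definition}
Only a shortest walk with given first and last arcs matters, so polynomially many channels suffice. A common tree is a common base of two graphic matroids. Hence weighted matroid intersection \cite{Law} computes $\kappa(\G)$ in polynomial time.

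\begin{Lemma}\label{lem:tree}
Let $N^*$ be the largest size of a set of nodes connected by two-way links, with $N^*=1$ if there are no such links. There is a common tree of weight $N-N^*$ in which each node occurs at most once as an interior node of a walk. In particular, $\kappa(\G)\le N-N^*$.
\end{Lemma}
\begin{proof}
Let $S$ be such a set. A two-way link $\{i,j\}$ is a direct channel with both pairs equal to $\{i,j\}$. Take a spanning tree of $S$ made of these. For each $v\notin S$, add the channel $a\to v\to b$, where $a$ precedes $v$ on a shortest path from $S$ and $b$ follows $v$ on a shortest path to $S$. Both families of $N-1$ pairs connect $\mathcal V$.
\end{proof}

\subsection{Problem formulation}
With $\alpha_i>0$, the ED problem without generation limits is
\begin{equation}\label{eq:ed}
\min_P\ \sum_{i=1}^N\big(\alpha_iP_i^2+\beta_iP_i+\gamma_i\big)\quad\text{s.t.}\quad\one^TP=P_{\rm tot}.
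\end{equation}
As in \cite{BGPH}, node $i$ holds $P_i$ and an incremental cost $\lambda_i$, with mismatch $e_i=P_i-(\lambda_i-\beta_i)/(2\alpha_i)$. A state is \emph{optimal} if $e=0$ and $\lambda_1=\dots=\lambda_N$. In an optimal state, $P$ solves \eqref{eq:ed} for the demand $\one^TP$.

We allow node $i$ further states $s_i\in\R^{k_i}$ and $\xi_i\in\R^{d_i}$. It broadcasts $(\lambda_i,s_i)$ and keeps $(P_i,\xi_i)$ private. Its data are
\[
\theta_i=\big(e_i,\ \xi_i,\ (\lambda_j-\lambda_i)_{j\in\mathcal N_i},\ (s_j)_{j\in\mathcal N_i\cup\{i\}}\big).
\]

\begin{Definition}\label{def:prot}
A \emph{protocol} with overhead $k=\sum_ik_i$ is a system
\begin{equation}\label{eq:prot}
\begin{gathered}
\dot P_i=f_i(\theta_i)+\omega_i,\qquad\dot\lambda_i=g_i(\theta_i)+2\alpha_i\omega_i,\\
(\dot s_i,\dot\xi_i)=h_i(\theta_i),
\end{gathered}
\end{equation}
where $f_i,g_i,h_i$ are Borel and locally bounded, and $\sum_if_i=0$ at every state. These functions may differ between nodes and may be designed with full knowledge of $\G$ and the costs.
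\end{Definition}
The measurable disturbance $\omega$ enters as it does in \cite{BGPH}. On undirected graphs, the update laws of \cite{BGPH} form a protocol with $k_i=d_i=0$. We abbreviate \eqref{eq:prot} as $\dot z=F(z)+E\omega$, where $z=(P,\lambda,s,\xi)\in\R^n$ and $E$ is a constant matrix. Let
\begin{align*}
H&=\{z:\one^TP=P_{\rm tot}\},\\
\Omega_\Delta&=\{\omega:\one^T\omega=0,\ \|\omega\|_\infty\le\Delta\}.
\end{align*}
Disturbances with values in $\Omega_\Delta$ leave $H$ invariant.

\begin{Definition}\label{def:exact}
A protocol is \emph{exact} if there are $\Delta>0$ and a nonempty compact set $\K\subset H$ of optimal states with the following property. For disturbances with values in $\Omega_\Delta$, all maximal solutions starting in $H$ exist on $[0,\infty)$, and $\operatorname{dist}(z(t),\K)\to0$ uniformly over the disturbances and over the solutions starting in any bounded set.
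\end{Definition}
This asks for less than robust fixed-time convergence. No rate is required, $\Delta$ may be arbitrarily small, and the auxiliary states need not converge.

\section{Distributed FxTS algorithm on digraphs}

\subsection{With $\kappa(\G)$ extra scalars}
Fix a common tree of weight $k$. If its channel $c$ senses $\{a,b\}$ and actuates $\{i,j\}$, let row $c$ of the matrix $C$ be $(\delta_a-\delta_b)^T$ and column $c$ of the matrix $B$ be $\delta_i-\delta_j$. The orientations are arbitrary. Put $D=\operatorname{diag}(2\alpha_i)$ and $s_{c,0}=(C\lambda)_c$.

If $c$ is the walk $v_0\to\dots\to v_{\ell+1}$, node $v_r$ holds and broadcasts a scalar $s_{c,r}$ for $1\le r\le\ell$, and we put $y_c=s_{c,\ell}$. If $c$ is direct, we put $y_c=s_{c,0}$. In either case, both nodes of the actuation pair can compute $y_c$ from their data. Define the switching variables $\sigma=(\sigma^s,\sigma^\lambda,\sigma^P)$ by
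\begin{equation}\label{eq:sigma}
\sigma^s_{c,r}=s_{c,r}-s_{c,r-1},\quad\sigma^\lambda=D(\tau By-e),\quad\sigma^P=y,
\end{equation}
where $\tau>0$ and the entries of $\sigma^s$ are ordered along each walk. With $u=(u^s,u^\lambda,u^P)$ given entrywise by $u_l=-p_l\phi(\sigma_l/r_l)$, the update laws are
\begin{equation}\label{eq:law}
\dot s=u^s,\qquad\dot\lambda=u^\lambda+D\omega,\qquad\dot P=Bu^P+\omega .
\end{equation}
Node $i$ uses only $\theta_i$, and $\one^TB=0$. So \eqref{eq:law} is a protocol with overhead $k$. The term $\tau By$ is there because a channel may sense one pair and actuate a disjoint pair, and then its flow has no immediate effect on the nodes it senses.

\begin{Theorem}[{\bf Fixed-time dispatch}]\label{thm:up}
For all $\Delta,T>0$ there are $\tau$, $r_l$, $p_l$ with the following property. For every initial state and every disturbance with $\|\omega\|_\infty\le\Delta$, each maximal solution of \eqref{eq:law} exists on $[0,\infty)$ and is optimal, with $s=0$, for all $t\ge T$. Moreover,
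\[
\one^TP(t)=\one^TP(0)+\int_0^t\one^T\omega\qquad(t\ge0).
\]
In particular, there is an exact protocol with overhead $\kappa(\G)$.
\end{Theorem}
\begin{proof}
Since $\sigma$ is affine in $z$, we have $\dot\sigma=Mu+w$, where $M$ is a constant square matrix and $w$ is linear in $\omega$. For Filippov solutions this holds with $u_l\in-p_l\Phi(\sigma_l/r_l)$. We check the hypothesis of Lemma~\ref{lem:hier} by block elimination.

The block of $M$ that maps $u^s$ to $\dot\sigma^s$ is unit lower triangular. Its Schur complement is found by setting $\omega=0$ and choosing $u^s$ so that $\dot\sigma^s=0$. Then $\dot y=Cu^\lambda$. As $-De=\lambda-DP-\beta$, the Schur complement is
\begin{equation}\label{eq:schur}
\begin{bmatrix}I+\tau DBC&-DB\\C&0\end{bmatrix}.
\end{equation}
Each leading principal minor of $I+\tau DBC$ is a polynomial in $\tau$ that equals $1$ at $\tau=0$. It is therefore nonzero for all large $\tau$.

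Let $M_0=CDB$. Both families of pairs are spanning trees, so $B$ is injective with range $\one^\perp$, and $\ker C=\R\one$. Since $\one^TD^{-1}\one>0$, the space $D\one^\perp$ meets $\R\one$ only at zero. Hence $M_0$ is invertible. From $C(I+\tau DBC)=(I+\tau M_0)C$, the Schur complement of the first block of \eqref{eq:schur} is
\[
C(I+\tau DBC)^{-1}DB=(M_0^{-1}+\tau I)^{-1}.
\]
After multiplication by $\tau$, this matrix tends to $I$ as $\tau\to\infty$. So all leading principal minors of $M$ are nonzero for large $\tau$.

Fix such a $\tau$ and apply Lemma~\ref{lem:hier}. Then $\sigma$ is bounded, so $\dot z$ is bounded and solutions exist for all time. For $t\ge T$ we have $\sigma=0$. By \eqref{eq:sigma}, this is equivalent to $s=0$, $C\lambda=0$ and $e=0$. The formula for $\one^TP$ follows from $\one^TB=0$. Finally, take a common tree of weight $\kappa(\G)$, and let $\K$ consist of the unique zero of $\sigma$ in $H$.
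\end{proof}

\begin{Remark}
Let $\alpha_i=1/2$, $\beta_i=0$, $P_i(0)=x_i(0)$ and $\omega_i=\dot x_i$, for $\Delta$-Lipschitz signals $x_i$. Then $\lambda_i(t)=\frac1N\sum_jx_j(t)$ for $t\ge T$. By Lemma~\ref{lem:tree}, exact fixed-time average tracking is thus possible on every strongly connected digraph with at most two broadcast scalars per node. No differentiation is needed, since node $i$ can integrate $P_i-x_i$ and $\lambda_i-x_i$.
\end{Remark}

\begin{Cor}[{\bf Time-varying topology}]
Let the topology switch among strongly connected digraphs $\G_1,\dots,\G_R$, finitely often on bounded intervals, and let all nodes know the active digraph. For all $\Delta,T>0$ there is a switched protocol, with overhead $\kappa(\G_j)$ while $\G_j$ is active, whose state under $\|\omega\|_\infty\le\Delta$ is optimal at all times after the first interval of length $T$ without a switch.
\end{Cor}
\begin{proof}
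Run \eqref{eq:law} for the active digraph, with separate relay states for each digraph. A relay state $q$ of an inactive digraph is kept private and obeys $\dot q=-\nu\phi(q)$, with $\nu$ as in Lemma~\ref{lem:hier}. Consider the set of optimal states at which all relay states vanish. Every mode reaches this set within time $T$ and leaves it invariant.
\end{proof}

\subsection{With fewer than $\kappa(\G)$ extra scalars}
We first study smooth protocols, viewing their right-hand sides as functions of the coordinates $(e,\lambda,s,\xi)$. Among $f_1,\dots,f_N$, only $f_i$ can depend on $(e_i,\xi_i)$. Since $\sum_jf_j=0$, it does not. Thus $f=f(\lambda,s)$.

Let $\mathcal M$ be the linear span of the matrices $(\delta_i-\delta_j)(\delta_a-\delta_b)^T$, taken over direct channels that sense $\{a,b\}$ and actuate $\{i,j\}$. The next lemma shows that a bounded conservative flow can have high gain in $\lambda$ only along direct channels.

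\begin{Lemma}\label{lem:flow}
For a smooth protocol, let $J=\partial f/\partial\lambda$ and $A=\int_{[0,1]^N}J(\lambda,0)\,d\lambda$. Then:\\
1) $A\one=0$, $\one^TA=0$, and $A_{ia}=0$ unless $i$ hears $a$.\\
2) $|A_{ia}|\le2\max_{\lambda\in[0,1]^N}|f_i(\lambda,0)|$.\\
3) $J(\lambda,s)-A\in\mathcal M$ for all $(\lambda,s)$.
\end{Lemma}
\begin{proof}
The properties in 1) hold for $J$ by Definition~\ref{def:prot} and pass to its average. Integrating first in $\lambda_a$ gives 2).

For 3), let $q$ be any scalar broadcast by a node $b$, that is, $\lambda_b$ or an entry of $s_b$. Let $W_a=\partial_q\partial_{\lambda_a}f$ be column $a$ of $\partial_qJ$. Since $J\one=0$, we have $\sum_aW_a=0$, and so
\[
\partial_qJ=\sum_{a\ne b}W_a(\delta_a-\delta_b)^T .
\]
The vector $W_a$ has zero sum and is supported on the nodes that hear both $a$ and $b$. It is therefore a combination of vectors $\delta_i-\delta_j$ with $i,j$ among those nodes. Hence every partial derivative of $J$ lies in $\mathcal M$, and so does the difference of any two values of $J$. Averaging gives 3).
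\end{proof}

\begin{Lemma}\label{lem:rank}
Suppose that a smooth protocol with overhead $k$ has a state at which $\partial f/\partial\lambda\in\mathcal M$ and the Jacobian of $F$ has rank at least $n-1$. Then $k\ge\kappa(\G)$.
\end{Lemma}
\begin{proof}
Call the entries of $s$ the \emph{extra scalars}. If $q$ is an extra scalar of node $v$, then $\partial_qf$ has zero sum and is supported on the nodes that hear $v$. So it is a combination of the vectors $\delta_j-\delta_v$ with $v\to j$. At the given state, the Jacobian is therefore a linear combination of rank-one terms, each a vector times a covector, of three types:
\begin{itemize}
\item[(a)] $\delta_i-\delta_j$ in the $P$-coordinates times $d\lambda_a-d\lambda_b$, for a direct channel;
\item[(b)] $\delta_j-\delta_v$ in the $P$-coordinates times $dq$, for an arc $v\to j$ and an extra scalar $q$ of $v$;
\item[(c)] the unit vector of an entry of $(\lambda_i,s_i,\xi_i)$ times the differential of an entry of $\theta_i$. Such a term is said to be \emph{at node $i$}.
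\end{itemize}
By the Cauchy--Binet formula, we can select $n-1$ terms whose vectors are independent and whose covectors are independent.

The vectors of types (a) and (b) lie in a space of dimension $N-1$, and type (c) has only $n-N$ distinct vectors. Thus each of the latter is selected exactly once, and exactly $N-1$ selected terms have type (a) or (b). The node pairs in their vectors form a spanning tree. Likewise, exactly $N-1$ selected covectors are differences $d\lambda_a-d\lambda_b$, and their pairs form a spanning tree. The differential of each of the $n-N$ entries of $(e,s,\xi)$ is selected exactly once.

There are $1+k_i+d_i$ selected terms at node $i$. The differentials of $e_i$ and of the entries of $\xi_i$ occur only at node $i$, so they account for $1+d_i$ of these terms. Assign the other $k_i$ terms bijectively to the extra scalars of $i$. The covector of an assigned term is either $d\lambda_a-d\lambda_i$ with $a\to i$, or $dq$ for an extra scalar $q$ of a node heard by $i$.

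If a selected term has covector $dq$ for an extra scalar $q$, define its \emph{successor} as the term assigned to $q$. The successor map is injective and its values have type (c). Following successors from the $N-1$ terms of types (a) and (b) thus gives $N-1$ disjoint finite chains. Each ends at a term whose covector is a difference $d\lambda_a-d\lambda_b$. So the ends of the chains are all $N-1$ such terms.

A chain that starts with type (a) has one term and is a direct channel. Consider a chain that starts with type (b) and the arc $v\to j$, and ends at node $i$ with $d\lambda_a-d\lambda_i$. List the owners of its extra scalars in reverse order and merge consecutive repetitions. This gives a walk from $i$ to $v$, possibly a single node. Adding the arcs $a\to i$ and $v\to j$ gives a relayed channel, whose weight is at most the number of extra scalars in the chain. These $N-1$ channels form a common tree. No extra scalar belongs to two chains, so the total weight is at most $k$.
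\end{proof}

\begin{Theorem}[{\bf Lower bound}]\label{thm:low}
Every exact protocol on $\G$ has overhead at least $\kappa(\G)$.
\end{Theorem}
\begin{proof}
Let $\Delta$ and $\K$ be as in Definition~\ref{def:exact}, and put $\mathcal F=K[F]+E\Omega_\Delta$. By measurable selection, the solutions of $\dot z\in\mathcal F(z)$ are the solutions of \eqref{eq:prot} under disturbances with values in $\Omega_\Delta$. The plan is to smooth $F$, cancel the low-gain part of the flow by a disturbance, and find a state of full rank.

\emph{Step 1: smoothing.} For $0<\eps\le1$, let $F_\eps$ be the convolution of $F$ with a smooth probability density supported in $\eps\mathbb B$. Then $F_\eps(z)\in\operatorname{co}K[F](z+\eps\mathbb B)$. Each $\theta_i$ is affine in $z$, and convolution preserves invariance under translations. So the components of $F_\eps$ at node $i$ depend only on $\theta_i$. Its $P$-components $f_\eps$ still sum to zero. Thus $F_\eps$ is a smooth protocol with the same overhead.

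Let $A_\eps$ be its matrix from Lemma~\ref{lem:flow}. As $F$ is locally bounded, part 2) bounds $A_\eps$ independently of $\eps$. By part 1),
\[
\hat F_\eps(z)=F_\eps(z)-EA_\eps\lambda
\]
is again a smooth protocol with the same overhead. By part 3), the $\lambda$-Jacobian of its flow $f_\eps-A_\eps\lambda$ lies in $\mathcal M$ everywhere. By Lemma~\ref{lem:rank}, it suffices to find $\eps$ and a state at which the Jacobian of $\hat F_\eps$ has rank at least $n-1$.

\emph{Step 2: a cancelling disturbance.} We have $A_\eps\lambda=0$ on $\K$, and $A_\eps$ is uniformly bounded. So there is $\rho>0$, independent of $\eps$, such that $A_\eps\lambda\in\Omega_\Delta$ whenever $\operatorname{dist}(z,\K)\le2\rho$. Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ within distance $\rho$ of $\K$ and to $0$ beyond distance $2\rho$. The smooth field
\[
\tilde F_\eps(z)=F_\eps(z)-\chi(z)EA_\eps\lambda
\]
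is tangent to $H$ and satisfies $\tilde F_\eps(z)\in\operatorname{co}\mathcal F(z+\eps\mathbb B)$. It agrees with $\hat F_\eps$ on $\mathcal U=\{z\in H:\operatorname{dist}(z,\K)<\rho\}$.

Let $\mathcal B$ be a closed ball of $H$ whose interior contains $\mathcal U$. Choose $T>0$ so that all solutions of $\dot z\in\mathcal F(z)$ from $\mathcal B$ are within $\rho/3$ of $\K$ for $t\ge T$. Apply Lemma~\ref{lem:fil} on $[0,2T]$ with $\eta=\rho/3$. It gives an $\eps$ for which the flow $X_t$ of $\tilde F_\eps$ maps $\mathcal B$ into $\mathcal U$ for $T\le t\le2T$. Since $\mathcal U\subset\mathcal B$, iteration yields
\begin{equation}\label{eq:trap}
X_t(\mathcal B)\subset\mathcal U\qquad\text{for all }t\ge T.
\end{equation}

\emph{Step 3: degree.} If $z\in\mathcal B$ and $X_t(z)=z$ for some $t>0$, then $z\in\mathcal U$ by \eqref{eq:trap}. Hence $\tilde F_\eps$ has no zero on $\mathcal B\setminus\mathcal U$, and neither do the maps $z\mapsto(X_t(z)-z)/t$ for $0<t\le T$. These maps converge uniformly to $\tilde F_\eps$ as $t\downarrow0$. Also, $X_T(z)$ lies in the interior of $\mathcal B$. So on $\partial\mathcal B$ the map $z\mapsto X_T(z)-z$ is linearly homotopic, without zeros, to $z\mapsto z_0-z$, where $z_0$ is the center of $\mathcal B$. The Brouwer degree of $\tilde F_\eps$ on $\mathcal B$ is therefore $(-1)^{n-1}\ne0$.

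It follows that $\tilde F_\eps$ attains in $\mathcal B$ every vector tangent to $H$ whose norm is less than $\min_{\mathcal B\setminus\mathcal U}\|\tilde F_\eps\|$, a positive number. It can attain these vectors only in $\mathcal U$. By Sard's theorem, one of them is a regular value of $\tilde F_\eps|_{\mathcal U}=\hat F_\eps|_{\mathcal U}$. At a preimage of that value, the Jacobian of $\hat F_\eps$ has rank at least $\dim H=n-1$.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:low} also holds for $\dot z=F(z)+E(\psi(z)+\omega)$, where $\psi$ is continuous, has zero sum, and vanishes at optimal states. Such a $\psi$ may depend on the absolute level of the incremental costs. In Step~2, take $\mathcal F=K[F]+E\psi+E\Omega_\Delta$ and add $(1-\chi)E\psi_\eps$ to $\tilde F_\eps$, where $\psi_\eps$ is the convolution of $\psi$. The cancelling disturbance becomes $-\chi(A_\eps\lambda+\psi_\eps)$, which lies in $\Omega_\Delta$ for small $\rho$ and $\eps\le\rho$. The rest is unchanged.
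\end{Remark}

\section{Case Studies}
By Theorems~\ref{thm:up} and \ref{thm:low}, the least overhead is exactly $\kappa(\G)$. In particular, the single broadcast scalar of \cite{BGPH} suffices if and only if the direct channels contain a common tree. We now evaluate $\kappa$ for three families. Indices on rings are taken modulo $N$.

\subsection{Weight balance does not suffice}
Suppose that no two nodes hear two common nodes. Then every channel has weight at least one, and Lemma~\ref{lem:tree} gives $\kappa(\G)=N-1$. This covers the directed ring with $N\ge3$. It also covers the directed $m\times m$ torus with $m\ge3$, in which $v$ hears $v$, $v-(1,0)$ and $v-(0,1)$, because the six differences of these three offsets are distinct. Both digraphs are weight-balanced. Without disturbances, they need no overhead for asymptotic convergence \cite{CC}.

\subsection{Two-way links are not necessary}
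Let $N\ge5$ and take the arcs $i\to i+1$ and $i\to i+2$. No link is two-way. Nodes $i$ and $i+1$ both hear $i-1$ and $i$, which gives a direct channel that senses $\{i-1,i\}$ and actuates $\{i,i+1\}$. For $i=2,\dots,N$, both families of pairs are spanning paths. Hence $\kappa(\G)=0$, and \eqref{eq:law} uses only the states and messages of \cite{BGPH}.

\subsection{Rings with some one-way links}
\begin{Prop}
Let $N\ge5$, and let $\G$ consist of all arcs $i\to i+1$ and any subset of their reverses. Then $\kappa(\G)=N-N^*$.
\end{Prop}
\begin{proof}
By Lemma~\ref{lem:tree}, only the lower bound is needed. We may assume that at least two of the links $\pi_i=\{i,i+1\}$ are one-way, since otherwise $N^*=N$. As $N\ge5$, each direct channel is a two-way link that senses and actuates itself. So all sensing and actuation pairs are links. In a common tree, the sensing pairs omit one link $\pi_a$ and the actuation pairs omit one link $\pi_b$.

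Over all walks of the tree, let $t_v$ be the number of passages $v-1\to v\to v+1$ minus the number of passages $v+1\to v\to v-1$. The weight is at least $\sum_v|t_v|$. Counting the channels that start and end at $\pi_i$ gives
\begin{equation}\label{eq:cons}
t_{i+1}-t_i=[i=b]-[i=a],
\end{equation}
where $[\cdot]$ denotes the indicator.

Let $\pi_i$ be one-way with $i\ne a$. The channel that senses it must begin with $i\to i+1\to i+2$, and no backward passage through $i+1$ exists. So $t_{i+1}\ge1$. At least one such link exists, and by \eqref{eq:cons} any two $t_v$ differ by at most one. Hence all $t_v\ge0$.

By \eqref{eq:cons}, the set $Z=\{v:t_v=0\}$ is either empty, or $a\ne b$ and $Z$ is the path $a+1,\dots,b$. Each link $\pi_i$ inside this path has $i\ne a$ and $t_{i+1}=0$, so it is two-way. Thus $|Z|\le N^*$, and the weight is at least $N-N^*$.
\end{proof}

Take a two-way ring with even $N\ge6$. Losing one reverse arc costs nothing. Losing the diametrically opposite reverse arc as well leaves the network strongly connected, but raises the least overhead from $0$ to $N/2$.

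\section{Conclusion}
For the protocols of Definition~\ref{def:prot}, robust ED on a strongly connected digraph requires exactly $\kappa(\G)$ extra broadcast scalars. The number is the same for uniform asymptotic convergence and for convergence within a prescribed time. The lower bound does not cover time-varying or event-triggered laws, or messages that are discontinuous functions of the state. The gains in the construction depend on the whole network and may grow rapidly with $N$. Moderate gains, generation limits, and arbitrary switching among unknown digraphs are not addressed here.

\begin{thebibliography}{99}
\bibitem{BGPH} M. Baranwal, K. Garg, D. Panagou, and A. O. Hero, ``Robust distributed fixed-time economic dispatch under time-varying topology,'' arXiv:1910.14214, 2019.
\bibitem{Pol} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 8, 2012.
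\bibitem{CC} A. Cherukuri and J. Cort\'es, ``Distributed generator coordination for initialization and anytime optimization in economic dispatch,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 2, no. 3, 2015.
\bibitem{LDN} S. Li, Z. Deng, and X. Nian, ``Distributed resource allocation algorithm for disturbed multi-agent systems over weight-balanced digraphs,'' in \emph{Proc. MTNS}, 2018.
\bibitem{WX} L. Wang and F. Xiao, ``Finite-time consensus problems for networks of dynamic agents,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 4, 2010.
\bibitem{GG} D. G\'omez-Guti\'errez, C. R. V\'azquez, S. \v{C}elikovsk\'y, J. D. S\'anchez-Torres, and J. Ruiz Le\'on, ``On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs,'' arXiv:1811.00111, 2018.
\bibitem{LLWC} X. Lu, M. Luan, Y. Wan, and J. Cao, ``Distributed fixed-time economic dispatch over directed graphs: An event-triggered approach,'' \emph{Asian J. Control}, vol. 26, no. 3, pp. 1614--1624, 2024.
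\bibitem{CCR} F. Chen, Y. Cao, and W. Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 12, 2012.
\bibitem{EDCHO} R. Aldana-L\'opez, R. Arag\"u\'es, and C. Sag\"u\'es, ``EDCHO: High order exact dynamic consensus,'' \emph{Automatica}, vol. 131, 2021.
\bibitem{SCR} S. Sun, F. Chen, and W. Ren, ``Distributed average tracking in weight-unbalanced directed networks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 9, 2021.
\bibitem{Utk} V. I. Utkin, ``Variable structure systems with sliding modes,'' \emph{IEEE Trans. Autom. Control}, vol. 22, no. 2, 1977.
\bibitem{FF} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 54, 1958.
\bibitem{KZ} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
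\bibitem{Bro} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{Ryan} E. P. Ryan, ``On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback,'' \emph{SIAM J. Control Optim.}, vol. 32, no. 6, 1994.
\bibitem{May} W. Mayeda, \emph{Graph Theory}. Wiley, 1972.
\bibitem{Mur} K. Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{Law} E. L. Lawler, ``Matroid intersection algorithms,'' \emph{Math. Program.}, vol. 9, 1975.
\end{thebibliography}
\end{document}
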